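# The Range of a Null Recurrent Markov Chain and Nonparametric Regression at Its Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the rates known for nonparametric estimation at a fixed point remain valid at the points that a null recurrent regressor actually occupies. For a Harris recurrent chain whose state space is partitioned into uniformly small cells, we prove a tail inequality for the invariant measure of the cells visited by time $n$. Under $\beta$-null recurrence this measure is $O_P(n^{1-\beta})$ up to a slowly varying factor, and the tail exponent is best possible. We then consider interval cells of comparable lengths, an invariant density bounded above and away from zero, and independent exogenous errors. Local polynomial estimators attain the usual uniform rate on random domains containing an arbitrarily large fraction of the sample, and the pointwise rate at the next observation. The expected in-sample squared error has a phase transition. For regression functions with a Lipschitz derivative and a constant slowly varying factor, its minimax order under the least favourable such chain, started at a regeneration, is $n^{-4\beta/5}$ for $\beta>4/9$ and $n^{-\beta^2/(1-\beta)}$ for $\beta<4/9$.

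*JEL subject classifications:* C13, C14, C22.

*Keywords:* $\beta$-null recurrence, forecasting, minimax risk, range of a Markov chain, uniform consistency.

## 1 Introduction

We study kernel regression at the locations where a null recurrent regressor is observed. Fitted values, residuals and forecasts are all computed there. For a stationary regressor most of these locations lie in a fixed compact set. A null recurrent regressor spends a vanishing fraction of its time in any set of finite invariant measure, so results on compact sets describe almost none of the sample.

Karlsen and Tjøstheim (2001) developed the pointwise theory for $\beta$-null recurrent chains, in which the effective sample size is $n^\beta L_s(n)$ for a slowly varying function $L_s$. Gao, Kanaya, Li and Tjøstheim (2013), hereafter GKLT, studied uniform convergence on non-random intervals whose length is $n^{1-\beta}$ times a slowly varying factor. Wang and Chan (2014) and Chan and Wang (2014) also worked on non-random intervals. Duffy (2017) pointed out that, for an integrated regressor, such intervals must miss nearly all the data if the estimator is to be consistent on them. He obtained uniform rates on random domains containing most of the sample. His regressors are partial sums of linear processes, and the size of his domains is controlled through the local time of their scaling limit. A general $\beta$-null recurrent chain need not have a scaling limit. Its definition concerns only the returns to one small set, and appears to leave the chain free to scatter its other observations very thinly.

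The question is therefore one about the range of the chain. For random walks, translation invariance shows that the expected range is of the order of $n$ divided by the expected number of returns; see Dvoretzky and Erdős (1951) and Le Gall and Rosen (1991). For general recurrent chains, Chosid and Isaac (1978), Athreya (1985) and Glynn (1985) gave conditions under which the range is $o(n)$, and Chosid and Isaac showed that recurrence alone does not suffice. We are not aware of an earlier bound of the random walk order for general chains.

We prove such a bound for every $\beta$-null recurrent chain whose state space can be partitioned into uniformly small cells, with the range weighted by the invariant measure. Every countable state space admits such a partition. It follows that nearly all observations lie in cells whose occupation, relative to their invariant measure, is at least of order $n^\beta L_s(n)$. For real-valued chains with interval cells, an invariant density bounded above and away from zero, and independent exogenous errors, this gives uniform consistency on domains of Duffy's type and consistency of forecasts. In the same setting, with $L_s$ constant, we find the exact worst-case order of the in-sample risk. For functions of smoothness $\alpha$, the usual rate holds for all these chains if and only if $\beta>2\alpha/(4\alpha+1)$.

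Section 2 introduces the notation for Markov chains. Section 3 contains the range inequality, its consequences and its sharpness. Section 4 treats density and regression estimators, and Section 5 concludes. Appendix A collects facts from Markov theory, and Appendix B contains the proofs.

## 2 Some basic results for Markov chains

Let $\{X_t,t\ge0\}$ be a Harris recurrent chain on a countably generated space $(\mathbb E,\mathcal E)$, with transition probability $\mathsf P$ and $\sigma$-finite invariant measure $\pi$. As in GKLT, we assume a minorization $\mathsf P\ge s\otimes\nu$, where $\nu$ is a probability measure, $0\le s\le1$ and $\pi s>0$. We normalize $\pi$ by $\pi s=1$. A subscript on $\Pr$ or $\mathsf E$ indicates the initial distribution, which is otherwise arbitrary. The letters $c$ and $C$ denote positive constants that may change from line to line.

The split chain of Nummelin (1984) attaches to $X_t$ a variable $T_t\in\{0,1\}$. Given $X_t$ and the past, $T_t=1$ with probability $s(X_t)$, and in that case $X_{t+1}$ is drawn from $\nu$. Let $\tau=\min\{t\ge0:T_t=1\}$. The path after time $\tau$ is independent of the past and has law $\Pr_\nu$. Under $\Pr_\nu$ the path consists of i.i.d. blocks starting at times $0=S_0<S_1<\cdots$, and

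$$\pi(B)=\mathsf E_\nu\sum_{t=0}^{\tau}1_B(X_t).\tag{2.1}$$

Define

$$\bar F(n)=\Pr\nolimits_\nu(S_1>n),\qquad u(n)=\sum_{k\ge0}\Pr\nolimits_\nu(S_k\le n),\qquad w(n)=\frac n{u(n)}.$$

Thus $u(n)$ is the expected number of blocks started by time $n$. We use the tail form of the definition of $\beta$-null recurrence (Karlsen and Tjøstheim, 2001, Theorem 3.1).

**Definition 2.1.** *The chain is $\beta$-null recurrent, with $0<\beta<1$, if $\bar F(n)\sim[\Gamma(1-\beta)n^\beta L_s(n)]^{-1}$ for a slowly varying function $L_s$.*

Karamata's Tauberian theorem then gives $u(n)\sim n^\beta L_s(n)/\Gamma(1+\beta)$, so that $w(n)\asymp n^{1-\beta}/L_s(n)$. Throughout, we write

$$\theta=\frac\beta{1-\beta}.$$

**Definition 2.2.** *A countable measurable partition $\mathcal A$ of $\mathbb E$ is uniformly small, with constant $q\in(0,1]$, if every cell $A\in\mathcal A$ has $\pi(A)>0$ and admits a probability measure $\nu_A$ such that $\mathsf P(x,\cdot)\ge q\nu_A$ for all $x\in A$.*

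**Example 2.1.** For an irreducible recurrent chain on a countable space, the singletons form a uniformly small partition with $q=1$. Taking $s=1_{\{o\}}$ and $\nu=\mathsf P(o,\cdot)$ gives $u(n)=\sum_{t=0}^n\mathsf P^t(o,o)$.

**Example 2.2.** Let $X_t=g(X_{t-1})+v_t$ be Harris recurrent, where the i.i.d. innovations have a density bounded away from zero on compact sets. If the oscillation of $g$ on $[j,j+1)$ is bounded in $j\in\mathbb Z$, these intervals form a uniformly small partition, with $\nu_A$ uniform on $[g(j),g(j)+1]$. This covers random walks with such innovations and the threshold autoregression in GKLT.

## 3 Main results

**Assumption 1.** The chain has a uniformly small partition $\mathcal A$ with constant $q$.

Let $A(x)$ be the cell containing $x$. The occupation counts and the weighted range are

$$N_A(n)=\sum_{t=0}^n1_A(X_t),\qquad V_n=\sum_{A\in\mathcal A}\pi(A)\,I\{N_A(n)\ge1\}.$$

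**Remark 3.1.** Assumption 1 is a version, for non-overlapping sets, of the uniform minorization (B.10)–(B.11) used in the proofs of GKLT. It does not relate different cells to one another. It involves no reversibility, spatial homogeneity or moment condition on the increments.

**Theorem 3.1.** *Suppose that Assumption 1 holds.*

*(i) For all integers $1\le n\le M$,*

$$\Pr\nolimits_\nu\Big\{V_n>\frac{32}q\,\frac M{u(M)}\Big\}\le\frac5q\,\frac{u(n)}{u(M)}.\tag{3.1}$$

*(ii) If the chain is $\beta$-null recurrent, then $V_n=O_P(w(n))$ for every initial distribution. Moreover, $V_n=o(w(n)(\log n)^a)$ a.s. for every $a>1/\theta$.*

**Remark 3.2.** (i) Inequality (3.1) does not need regular variation. It rests on a dichotomy. If the chain regenerates soon after leaving a cell, invariance of $\pi$ forces it to revisit that cell many times on average, and there is time to do this only for cells of limited total measure. If it does not regenerate soon, a visit to the cell tends to produce a long block, and long blocks are rare.

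(ii) When $u(n)\asymp n^\beta$, taking $M$ of order $nz^{1/(1-\beta)}$ gives

$$\Pr\nolimits_\nu\{V_n>zn^{1-\beta}\}\le Cz^{-\theta},\qquad z\ge1,\ n\ge1.\tag{3.2}$$

We next describe how well the occupied cells are sampled. Put

$$H_n(x)=\frac{N_{A(x)}(n)}{u(n)\,\pi(A(x))}.$$

At a fixed point $x$ this ratio is of order one in probability.

**Theorem 3.2.** *Suppose that the chain is $\beta$-null recurrent and satisfies Assumption 1. Let $\epsilon_n\to0$ be positive and non-random.*

*(i) The proportion of times $t\le n$ with $H_n(X_t)\le\epsilon_n$ tends to zero in probability. It does so almost surely if $\epsilon_n=O((\log n)^{-a})$ for some $a>1/\theta$.*

*(ii) $\Pr\{H_n(X_n)\le\epsilon_n\}\to0$.*

*(iii) Let $W_n$ be non-random unions of cells such that $\inf_{A\subset W_n}\Pr\{N_A(n)\ge1\}\to1$. Then $\pi(W_n)=o(w(n))$, and the proportion of the sample in $W_n$ tends to zero in probability.*

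**Remark 3.3.** Parts (i) and (ii) say that a typical observation, and the latest one, lie in cells sampled at least as well, in order of magnitude, as a fixed cell. Part (iii) says that these cells cannot be specified in advance. For random walks with finite variance, the obstruction in (iii) was noted by Wang and Chan (2014, Remark 2.3) and Duffy (2017).

The next theorem shows that (3.2) cannot be improved and that $\beta>0$ is needed.

**Theorem 3.3.** *Consider chains on $\mathbb R$ for which $\pi$ is Lebesgue measure and Assumption 1 holds with $q=1$, the cells being intervals with lengths in $[1/2,1]$.*

*(i) For each $\beta\in(0,1)$ there is such a chain which is $\beta$-null recurrent with constant $L_s$ and satisfies*

$$\Pr\nolimits_\nu\{V_n\ge czn^{1-\beta}\}\ge cz^{-\theta},\qquad 1\le z\le n^\beta,\ n\ge2.$$

*(ii) There is such a chain with $u(n)\sim4\log_2n$ and $\Pr_\nu\{V_n\ge n/20\}\to1$.*

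## 4 Applications in density and regression estimation

Consider the model $Y_t=m(X_t)+e_t$, $0\le t\le n$. For $\alpha>0$ let $r=\lceil\alpha\rceil-1$. Let $\mathcal H_\alpha$ be the class of $r$ times differentiable functions with $|m^{(r)}(x)-m^{(r)}(y)|\le|x-y|^{\alpha-r}$ for all $x,y$.

**Assumption 2.** The chain is $\beta$-null recurrent and $\mathbb E=\mathbb R$. The cells are intervals whose lengths lie between two positive constants. The measure $\pi$ has a density $p_s$ that is bounded above and away from zero.

**Assumption 3.** (i) The kernel $K$ is nonnegative, Lipschitz on $\mathbb R$ and supported in $[-1,1]$, with $K(0)>0$.

(ii) The errors are independent of one another and of $\{X_t\}$, with $\mathsf Ee_t=0$ and $\sup_t\mathsf Ee_t^2<\infty$.

In Theorems 4.1 and 4.2, the bandwidth $h$ and the numbers $\epsilon_n\in(0,1]$ are non-random and satisfy

$$h\to0,\qquad 1/h<n^{\beta-\varepsilon_0}\ \text{ for some }\varepsilon_0\in(0,\beta),\qquad 1/\epsilon_n=n^{o(1)}.\tag{4.1}$$

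Following Duffy (2017), we define the domain by a threshold on the local sample size:

$$D_n=\{x:N_{A(x)}(n)\ge\epsilon_nu(n)\}.$$

At most $CV_n$ cells are visited, so

$$\frac1n\sum_{t=0}^nI\{X_t\notin D_n\}\le C\epsilon_n\frac{V_n}{w(n)}.\tag{4.2}$$

By Theorem 3.1, a small constant $\epsilon_n$ leaves out an arbitrarily small fraction of the sample with arbitrarily high probability. The fraction tends to zero in probability if $\epsilon_n\to0$, and almost surely if $\epsilon_n=(\log n)^{-a}$ with $a>1/\theta$.

Let $N(n)$ be the number of blocks completed between times $\tau+1$ and $n$. The density estimator of GKLT is

$$\hat p_n(x)=\frac1{N(n)h}\sum_{t=0}^nK\Big(\frac{X_t-x}h\Big).$$

**Theorem 4.1.** *Suppose that Assumptions 1, 2, 3(i) and (4.1) hold.*

*(i) If $\mathcal T_n$ is non-random and $\sup_{|x|\le\mathcal T_n}|\hat p_n(x)-p_s(x)|=o_P(1)$, then $\mathcal T_n=o(n^{1-\beta}/L_s(n))$.*

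*(ii) If $\epsilon_n$ is constant, then $\sup_{x\in D_n}1/\hat p_n(x)=O_P(1)$.*

**Remark 4.1.** Theorem 4.1 of the working paper GKLT allows $\mathcal T_n=n^{1-\beta}\mathcal L_*(n)$ with any slowly varying $\mathcal L_*$. By part (i), its conclusion with $\mathcal L_*=1/L_s$ fails for every chain satisfying Assumptions 1 and 2. The proofs below do not use the results of that paper.

Let $\tilde m_n(x)=Q(x)$, where $Q$ minimizes

$$\sum_{t=0}^nK\Big(\frac{X_t-x}h\Big)[Y_t-Q(X_t)]^2$$

over polynomials of degree at most $r$. Set $\tilde m_n(x)=0$ if this value is not unique. The cases $r=0$ and $r=1$ are the Nadaraya–Watson and local linear estimators.

**Theorem 4.2.** *Suppose that Assumptions 1–3 and (4.1) hold, and let $m\in\mathcal H_\alpha$.*

*(i) If $\sup_t\mathsf E|e_t|^{2p_0}<\infty$ for some $p_0>1/\varepsilon_0$, then*

$$\sup_{x\in D_n}|\tilde m_n(x)-m(x)|=O\Big(h^\alpha+\sqrt{\frac{\log n}{\epsilon_nn^\beta L_s(n)h}}\Big)\quad a.s.$$

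*(ii) With no further moment condition,*

$$\tilde m_n(X_{n+1})-m(X_{n+1})=O_P\Big(h^\alpha+\frac1{\sqrt{n^\beta L_s(n)h}}\Big).$$

**Remark 4.2.** For constant $\epsilon_n$, part (i) has the stochastic rate that GKLT state in probability, and its moment condition is essentially that of Wang and Chan (2014). What is new is that, by (4.2), the domain contains most of the data. The theorem does not contain Duffy's results, which allow non-Markov regressors and endogenous errors. It covers nonlinear regressors for which no scaling limit is available.

We finally consider the risk of an arbitrary estimator $\hat m$,

$$\mathcal R_n(\hat m)=\sup_{m\in\mathcal H_\alpha}\mathsf E\Big[\frac1{n+1}\sum_{t=0}^n\{\hat m(X_t)-m(X_t)\}^2\Big].$$

Put $\gamma=2\alpha/(2\alpha+1)$, $\beta_*=2\alpha/(4\alpha+1)$ and

$$\psi_n=\begin{cases}n^{-\beta\gamma},&\beta>\beta_*,\\ n^{-\beta\gamma}\log n,&\beta=\beta_*,\\ n^{-\beta^2/(1-\beta)},&\beta<\beta_*.\end{cases}$$

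Let $R_n$ be the number of distinct values among $\lfloor X_0\rfloor,\dots,\lfloor X_n\rfloor$.

**Theorem 4.3.** *(i) Suppose that Assumptions 1–3 hold, $u(n)\asymp n^\beta$, and $\mathsf E\tau^{\beta\gamma}<\infty$. The last condition holds if $X_0\sim\nu$. With the bandwidth $\hat h=(R_n/(n+1))^{1/(2\alpha+1)}$, we have $\mathcal R_n(\tilde m_n)=O(\psi_n)$.*

*(ii) Let $X_0\sim\nu$, and let the errors be i.i.d. standard normal and independent of the chain. For the chain constructed for Theorem 3.3(i), $\inf_{\hat m}\mathcal R_n(\hat m)\asymp\psi_n$. For the chain constructed for Theorem 3.3(ii), $\liminf_n\inf_{\hat m}\mathcal R_n(\hat m)>0$.*

**Remark 4.3.** (i) The bandwidth $\hat h$ requires no knowledge of $\beta$, the partition or the regenerations, and no observation is trimmed.

(ii) For $\alpha=2$ the threshold is $\beta_*=4/9$. The proof shows that the loss is $O_P(n^{-\beta\gamma})$ for every $\beta$. Below the threshold its expectation is driven by rare samples, of probability of order $n^{-\beta^2/(1-\beta)}$, that are spread over a number of cells proportional to $n$.

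(iii) The least favourable chain has long jumps and is built for the purpose. It satisfies all the conditions placed on the regressor in Assumptions 1–3 of GKLT.

## 5 Conclusions

For a chain with a uniformly small partition, the return times to one small set bound the invariant measure of the whole visited region. Under Assumptions 2 and 3, this carries the familiar nonparametric rates from fixed points to most of the sample and to the next observation. The tail of the range determines when the familiar rate also holds for the expected error.

Theorems 3.1 and 3.2 apply on general state spaces. The statistical results are for scalar regressors with exogenous errors. They do not cover estimation of an autoregression function or invariant densities that vanish at infinity.

## Appendix A: Useful results in Markov theory

The events $\{S_k\le M,\ S_{k+1}-S_k>M\}$, $k\ge0$, are disjoint. Also $u(n+1)\le u(n)+1$ and $u(n)\ge1$. Hence

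$$u(M)\bar F(M)\le1,\qquad u(n+1)\le2u(n).\tag{A.1}$$

For a $\beta$-null recurrent chain we use two classical facts (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6 and Sections 8.3–8.4). The first is Potter's bound: for each $\eta>0$,

$$C^{-1}J^{\beta-\eta}\le u(Jn)/u(n)\le CJ^{\beta+\eta}\quad\text{for all integers }J,n\ge1.\tag{A.2}$$

The second is the stable limit theorem with Gnedenko's local version. If $j\bar F(\varrho_j)\to1$, then $S_j/\varrho_j$ converges in distribution to a positive stable variable, and

$$\sup_i\Pr\nolimits_\nu(S_j=i)\le C/\varrho_j.\tag{A.3}$$

Assumption 1 is in force from now on. Invariance gives $\pi\ge q\pi(A)\nu_A$, so every cell has finite measure. The next lemma is an application of the standard last-exit decomposition.

**Lemma A.1.** *For every cell $A$, every $x\in A$ and every integer $k\ge1$,*

$$\sum_{t=0}^k\mathsf P^t(x,A)\ge q\pi(A)\,\mathsf E_{\nu_A}\sum_{t=0}^kT_t.$$

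**Proof.** Let $\mathsf P_A=\mathsf P-q1_A\otimes\nu_A$, which is a nonnegative kernel. Iterating $\pi=q\pi(A)\nu_A+\pi\mathsf P_A$ and using $\pi s=1$ gives

$$q\pi(A)\sum_{i\ge0}\nu_A\mathsf P_A^is\le1.$$

We also have

$$\nu_A\mathsf P^ts=\nu_A\mathsf P_A^ts+q\sum_{i=0}^{t-1}\nu_A\mathsf P^i(A)\,\nu_A\mathsf P_A^{t-1-i}s.$$

Summing over $t\le k$ yields

$$q\pi(A)\sum_{t=0}^k\nu_A\mathsf P^ts\le1+q\sum_{i=0}^{k-1}\nu_A\mathsf P^i(A)\le\sum_{t=0}^k\mathsf P^t(x,A).$$

Finally, $\nu_A\mathsf P^ts=\mathsf E_{\nu_A}T_t$. ∎

**Lemma A.2.** *Let $B$ be a measurable subset of a cell $A$, and let $\mu=k\pi(B)/\pi(A)$. For any initial distribution, the probability that fewer than $q\mu/8$ of the first $k$ visits to $A$ fall in $B$ is at most $2e^{-q\mu/32}$.*

**Proof.** The bound is trivial if $qk<4$, so assume $qk\ge4$. Split the chain using $(q1_A,\nu_A)$. At each visit to $A$, an independent coin with success probability $q$ then ends the current block.

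By (2.1) for this splitting and uniqueness of the invariant measure, a complete block makes $\pi(B)/(q\pi(A))$ visits to $B$ on average. Given that it meets $B$, it makes at most $1/q$ such visits on average. It therefore meets $B$ with probability at least $\pi(B)/\pi(A)$.

Let $j=\lceil qk/2\rceil-1\ge qk/4$. By Chernoff's bound, at least $j+1$ of the first $k$ coins succeed, except with probability $e^{-qk/8}$. In that case the first $j$ complete blocks end by the $k$th visit. These blocks are i.i.d., so at least $q\mu/8$ of them meet $B$, except with probability $e^{-q\mu/32}$. Since $\mu\le k$, the result follows. ∎

## Appendix B: Proofs of main results

We begin with three lemmas. Let $\sigma_A=\min\{t\ge0:X_t\in A\}$.

**Lemma B.1.** *Fix $M\ge1$ and put $c_A=\Pr_\nu\{\sigma_A\le\min(\tau,M)\}$. Then, for $n\le M$,*

$$\Pr\nolimits_\nu(\sigma_A\le n)\le u(n)c_A,\qquad \Pr\nolimits_\nu(\sigma_A\le2M)\ge\frac{u(M)c_A}{1+u(M)c_A}.$$

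**Proof.** Call a block successful if it meets $A$ at most $M$ steps after its start. Let $Z_n$ count the successful blocks started by time $n$. Each block is independent of its starting time, so $\mathsf E_\nu Z_n=u(n)c_A$. The first bound follows because $\sigma_A\le n$ implies $Z_n\ge1$.

The blocks after the first successful one form a fresh i.i.d. sequence. Hence $\mathsf E_\nu Z_M\le\Pr_\nu(Z_M\ge1)(1+u(M)c_A)$. The second bound follows because $Z_M\ge1$ implies $\sigma_A\le2M$. ∎

For the regression estimator write $z_t=(X_t-x)/h$, $K_t=K(z_t)$, $\phi(z)=(1,z,\dots,z^r)'$, and

$$\Sigma_n(x)=\sum_{t=0}^nK_t\phi(z_t)\phi(z_t)',\qquad \Lambda_n(x)=\sup\Big\{Q(x)^2:\deg Q\le r,\ \sum_{t=0}^nK_tQ(X_t)^2\le1\Big\}.$$

The quantity $\Lambda_n(x)$ is finite if $\Sigma_n(x)$ is invertible or $x$ is an observation. When it is finite, the fitted value is unique and $\Lambda_n(x)=\phi(0)'\Sigma_n(x)^+\phi(0)$, where $+$ denotes the Moore–Penrose inverse. In that case

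$$\tilde m_n(x)=\sum_t\omega_t(x)Y_t,\qquad \omega_t(x)=K_t\phi(0)'\Sigma_n(x)^+\phi(z_t),\qquad \sum_t\omega_t(x)^2\le C\Lambda_n(x).\tag{B.1}$$

Fix $\kappa\in(0,1)$ such that $K\ge\kappa$ on $[-\kappa,\kappa]$.

**Lemma B.2.** *Under Assumption 3(i), the following hold for any real numbers $X_0,\dots,X_n$ and any $h\le1$.*

*(i) If $m\in\mathcal H_\alpha$ and $\Lambda_n(x)<\infty$, then $|\sum_t\omega_t(x)m(X_t)-m(x)|\le(2h)^\alpha$.*

*(ii) $\sum_{t=0}^n\Lambda_n(X_t)\le CR_n/h$.*

**Proof.** (i) Suppose first that at most $r$ distinct points have positive weight. Finiteness of $\Lambda_n(x)$ forces $x$ to be one of them. The fit to $m$ interpolates at these points, so the bias is zero.

Otherwise we use an identity of Jacobi (1841), which follows from Cramer's rule and the Cauchy–Binet formula. The weighted least squares fit to $m$ is a convex combination of its interpolating polynomials at $(r+1)$-tuples of distinct design points. The weight of a tuple is proportional to the product of its $K_t$ and its squared Vandermonde determinant.

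For an interpolant $Q$ with positive weight, $g=m-Q$ has $r+1$ zeros in $[x-h,x+h]$. By Rolle's theorem, each of $g,g',\dots,g^{(r)}$ vanishes somewhere in this interval. As $Q^{(r)}$ is constant, $|g^{(r)}|\le(2h)^{\alpha-r}$ there. Integrating $r$ times gives $|g(x)|\le(2h)^\alpha$.

(ii) Cover the observations by at most $CR_n/h$ disjoint intervals $I$ of length at most $\kappa h$. For $X_t\in I$,

$$\kappa\Lambda_n(X_t)\le\sup\Big\{Q(X_t)^2:\deg Q\le r,\ \sum_{i:X_i\in I}Q(X_i)^2\le1\Big\}.$$

The right side is a diagonal entry of the projection matrix for unweighted polynomial regression on the points in $I$. These entries sum to at most $r+1$. ∎

**Lemma B.3.** *Under Assumptions 1, 2, 3(i) and (4.1), there are events $\Omega_n$, determined by the chain, such that $\sum_n\Pr(\Omega_n^c)<\infty$ and, on $\Omega_n$ for large $n$,*

$$\inf_{x\in D_n}\lambda_{\min}(\Sigma_n(x))\ge ck_nh,\qquad k_n=\lceil\epsilon_nu(n)\rceil.$$

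**Proof.** Divide each cell into equal subintervals with lengths between $\kappa h/(8r+8)$ and $\kappa h/(4r+4)$. Call a cell deficient if one of its subintervals receives fewer than $c_1k_nh$ of the first $k_n$ visits to the cell. For small enough $c_1$, Lemma A.2 bounds the probability of this by $Ch^{-1}e^{-ck_nh}$, whatever the initial state.

Let $\Omega_n$ be the event that no cell visited by time $n$ is deficient. The strong Markov property at $\sigma_A$ gives

$$\Pr(\Omega_n^c)\le Ch^{-1}e^{-ck_nh}\sum_A\Pr(\sigma_A\le n)\le C(n+1)h^{-1}e^{-ck_nh}.$$

This is summable because $k_nh\ge n^{\varepsilon_0-o(1)}$.

Let $x\in D_n$. For small $h$, one of $[x-\kappa h,x]$ and $[x,x+\kappa h]$ lies in $A(x)$. It contains $r+1$ subintervals separated from one another by at least $ch$. On $\Omega_n$ we can form at least $c_1k_nh$ disjoint tuples of observations with one point in each of them. For each tuple, the Vandermonde matrix in the variables $z_t$ has bounded entries and determinant bounded away from zero. Each tuple therefore contributes at least $c$ times the identity to $\Sigma_n(x)$. ∎

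**Proof of Theorem 3.1.** (i) Call a cell *near* if $\Pr_{\nu_A}(\tau<M)\ge1/2$, and *far* otherwise.

We first treat the near cells. Regeneration at $\tau$ gives $\mathsf E_{\nu_A}\sum_{t=0}^{2M-1}T_t\ge u(M)/2$ for such a cell. By Lemma A.1 and the strong Markov property at $\sigma_A$,

$$\mathsf E_\nu N_A(4M-1)\ge\tfrac12q\pi(A)u(M)\Pr\nolimits_\nu(\sigma_A\le2M).$$

The counts $N_A(4M-1)$ sum to $4M$. By Lemma B.1, the last probability is at least $\frac12\min\{1,u(M)c_A\}$. Hence

$$\sum_{A\text{ near}}\pi(A)\min\{1,u(M)c_A\}\le v,\qquad v=16w(M)/q.\tag{B.2}$$

The near cells with $u(M)c_A\ge1$ thus have total measure at most $v$. Let $V_n^*$ be the contribution to $V_n$ of the other near cells. Lemma B.1 and (B.2) give $\mathsf E_\nu V_n^*\le vu(n)/u(M)$, and so

$$\Pr\nolimits_\nu(V_n^*>v)\le u(n)/u(M).\tag{B.3}$$

Now let $\sigma$ be the time of the first visit to a far cell. Condition on $X_0,\dots,X_t$, with $\sigma=t$ and $X_t\in A$. The law of $X_{t+1}$ dominates $q\nu_A$, and given also $X_{t+1}$, the split chain from time $t+1$ has law $\Pr_{X_{t+1}}$. With conditional probability at least $q/2$, therefore, $T_{t+1}=\dots=T_{t+M}=0$. The block containing time $t+1$ is then longer than $M$.

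The expected number of blocks longer than $M$ that start by time $n+1$ is $u(n+1)\bar F(M)$. By (A.1),

$$\frac q2\Pr\nolimits_\nu(\sigma\le n)\le u(n+1)\bar F(M)\le\frac{2u(n)}{u(M)}.\tag{B.4}$$

If $\sigma>n$ and $V_n^*\le v$, then $V_n\le2v$. Thus (B.3) and (B.4) prove (3.1).

(ii) The cells visited by time $\tau$ have finite total measure, and $w(n)\to\infty$. We may therefore take $X_0\sim\nu$. Use (3.1) with $M=Jn$. Since $w(Jn)\le Jw(n)$ and $u(n)/u(Jn)\to J^{-\beta}$, we obtain $V_n=O_P(w(n))$.

For the almost sure bound, choose $b$ with $1/\beta<b<a/(1-\beta)$, and take $n=2^k$ and $M=\lceil k^b\rceil2^k$. By (A.2) with small $\eta$, the right side of (3.1) is summable in $k$, and $w(M)=o(k^aw(2^k))$. The Borel–Cantelli lemma gives the result along $n=2^k$. It extends to all $n$ because $V_n$ is nondecreasing and $w(2^k)\le2w(n)$ for $2^{k-1}<n\le2^k$. ∎

**Proof of Theorem 3.2.** (i) The number of times in question is at most $\epsilon_nu(n)V_n=n\epsilon_nV_n/w(n)$. Apply Theorem 3.1(ii).

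(ii) For $t\le n$ let

$$y_{n,t}=\Pr\nolimits_\nu\{N_{A(X_t)}(t)\le\epsilon_nu(n)\pi(A(X_t))\}.$$

This event can occur at no more than $\epsilon_nu(n)\pi(A)$ of the visits to a cell $A$. By Theorem 3.1(ii) and bounded convergence,

$$\sum_{t=0}^ny_{n,t}\le\mathsf E_\nu\min\{n+1,\epsilon_nu(n)V_n\}=o(n).\tag{B.5}$$

To pass from this average to a fixed time, we discard an initial stretch of random length. Fix $\delta>0$ and let $j=\lfloor1/\bar F(\delta n)\rfloor$, so that $\varrho_j\sim\delta n$. Let $\rho$ be the time at which the $(j+1)$th block after $\tau$ starts. It is the sum of $\tau+1$ and an independent copy of $S_j$. By (A.3), $\sup_i\Pr(\rho=i)\le C/(\delta n)$ for large $n$.

The path from time $\rho$ has law $\Pr_\nu$ and is independent of $\rho$. Discarding the earlier observations can only reduce the counts. Hence

$$\Pr\{H_n(X_n)\le\epsilon_n\}\le\Pr(\rho>n)+\frac C{\delta n}\sum_{t=0}^ny_{n,t}.$$

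The second term tends to zero by (B.5). The first tends to the probability that a fixed stable variable exceeds $1/\delta$. Let $\delta\to0$.

(iii) We use the following consequence of the first moment. If finitely many cells have total measure $v$, and each is visited during a given, possibly random, period with probability at least $1/2$, then the measure visited is at least $v/4$ with probability at least $1/3$.

Since $V_\tau<\infty$ a.s., the cells with $\Pr(\sigma_A\le\tau)\ge1/2$ have finite total measure. They may be removed from $W_n$ when bounding $\pi(W_n)$. Every other cell satisfies $\Pr(\sigma_A>n)\ge\frac12\Pr_\nu(\sigma_A>n)$. We may thus assume

$$\sup_{A\subset W_n}\Pr\nolimits_\nu(\sigma_A>n)\to0.\tag{B.6}$$

Put $d_A=\Pr_\nu(\sigma_A\le\tau)$. Fix an integer $J$ and let $M=\lceil n/J\rceil$. Suppose that $d_A\le\bar F(M)/2$. A block is then at least as likely to be longer than $M$ and avoid $A$ as it is to meet $A$. With probability at least $2^{-J}$, there are $J$ blocks of the first kind before any of the second, in which case $\sigma_A>n$. By (B.6), every $A\subset W_n$ must have $d_A>\bar F(M)/2$ for large $n$. As $u(n)\bar F(M)\to cJ^\beta$ and $J$ is arbitrary,

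$$u(n)\inf_{A\subset W_n}d_A\to\infty.$$

Fix $J$ again. We have $c_A\ge d_A-\bar F(M)$, so (A.1) gives $u(M)\inf_{A\subset W_n}c_A\to\infty$. By Lemma B.1, $\Pr_\nu(\sigma_A\le2M)\ge1/2$ for all $A\subset W_n$ and large $n$. Theorem 3.1(ii) provides a constant $C$, independent of $J$, with $\Pr_\nu\{V_i\ge Cw(i)\}<1/3$ for large $i$. The first moment observation now yields

$$\pi(W_n)\le4Cw(2M)\sim4C(2/J)^{1-\beta}w(n).$$

Letting $J\to\infty$ proves $\pi(W_n)=o(w(n))$.

By (2.1), the expected number of visits to $W_n$ between times $\tau+1$ and $n$ is at most $u(n)\pi(W_n)=o(n)$. This proves the last assertion. ∎

**Proof of Theorem 3.3.** (i) Let $k_0=\lceil1+1/(1-\beta)\rceil$ and $a_j=c_0j^{-1/(1-\beta)}$ for $j\ge2^{k_0}$. For $k\ge0$ put

$$\mathcal I_k=\{j:2^{k+k_0}\le j<2^{k+k_0+1}\},\qquad f_k=\sum_{j\in\mathcal I_k}a_j,\qquad b_k=2^{-k}f_k.$$

Choose $c_0$ so that $\sum_kf_k=1/4$. Then $f_k\asymp2^{-k\theta}$ and $b_k\asymp2^{-k/(1-\beta)}$. The choice of $k_0$ ensures that $b_k\ge2a_j$ for $j\in\mathcal I_k$. Hence $l_j=1-a_j/b_k$ lies in $[1/2,1]$.

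Tile $\mathbb R$ with a unit cell $O$, groups $G_k$ of $2^k$ unit cells, and cells $B_j$ of length $l_j$. At each step the chain selects a cell by the following rules, and then takes a fresh uniform position in that cell.

- From $O$, it selects a uniformly chosen cell of $G_k$ with probability $f_k$, for each $k$. Otherwise it selects $O$.
- From a cell of $G_k$, it selects the same cell with probability $1/2$, and a uniformly chosen cell of $G_k$ with probability $1/2-b_k$. With probability $b_k$ it leaves the group. On leaving, it draws $j\in\mathcal I_k$ with probability $a_j/f_k$, and selects $B_j$ with probability $l_j$ and $O$ otherwise.
- From $B_j$, it selects $O$ with probability $a_j$ and $B_j$ otherwise.

Under Lebesgue measure, the flow into and out of $G_k$ is $f_k$, spread evenly over its cells. The flow into and out of $B_j$ is $a_jl_j$, and that for $O$ is $1/4$. Lebesgue measure is therefore invariant. The chain reaches $O$ almost surely from every state, so it is Harris recurrent. Its transition law is constant on cells, so $q=1$. Take $s=1_O$, and let $\nu$ be the transition law from $O$.

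The transition density is at least $1/2$ on the current cell, and every cell leads to $O$ in one step with positive probability, so bounded sets are small. This verifies the conditions mentioned in Remark 4.3(iii).

The cells $B_j$ serve to make the return time tail regularly varying. A block uses the index $j\in\mathcal I_k$ with probability $a_j$. Given this, the time it spends outside $O$ has generating function

$$\frac{b_kz}{1-(1-b_k)z}\Big[1-l_j+l_j\frac{a_jz}{1-(1-a_j)z}\Big]=\frac{a_jz}{1-(1-a_j)z}.$$

A Riemann sum with $j=n^{1-\beta}y$ gives

$$\bar F(n)=\sum_ja_j(1-a_j)^{n-1}\sim n^{-\beta}\int_0^\infty c_0y^{-1/(1-\beta)}\exp\{-c_0y^{-1/(1-\beta)}\}\,dy.$$

The integral is finite and positive, so the chain is $\beta$-null recurrent with constant $L_s$.

Let $E_{n,k}$ be the event that $X_t\in G_k$ for all $n/2\le t\le n$. For $0\le i\le n/2$, the events that a block starts in $G_k$ at time $i$ and stays there through time $n$ are disjoint. Hence

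$$\Pr\nolimits_\nu(E_{n,k})\ge u(\lfloor n/2\rfloor)f_k(1-b_k)^n.\tag{B.7}$$

If $2^k\ge n^{1-\beta}/2$, then $b_k\le\min(1/4,C/n)$, and so

$$\Pr\nolimits_\nu(E_{n,k})\ge cn^\beta2^{-k\theta}.\tag{B.8}$$

Let $\mathcal G$ be the $\sigma$-field recording which of the regions $O$, $G_k$, $B_j$ is occupied at each time. Given $\mathcal G$, every entry into a group is uniform. Each step within a group independently redraws the cell uniformly with probability $(1/2-b_k)/(1-b_k)\ge1/3$, and otherwise keeps it.

On $E_{n,k}$ with $2^k\le n$, a given cell of $G_k$ is therefore missed with conditional probability at most $(1-2^{-k}/3)^{\lfloor n/2\rfloor}\le e^{-1/9}$. It follows that $V_n\ge c2^k$ with conditional probability at least $c$. Choose $k$ with $zn^{1-\beta}/2<2^k\le zn^{1-\beta}$ and apply (B.8).

(ii) Use the same construction with $f_k=1/[4(k+1)(k+2)]$ and $b_k=2^{-k}f_k$. Omit the cells $B_j$, so that the chain goes to $O$ on leaving a group. Then $\bar F(n)=\sum_kf_k(1-b_k)^{n-1}$.

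For $2^k\ge n$ we have $nb_k\le f_k\to0$, and these terms sum to $(1+o(1))/(4\log_2n)$. The terms with $2^k\le n/(\log n)^4$ sum to at most $e^{-c(\log n)^2}$. The remaining terms contribute $O(\log\log n/(\log n)^2)$. Thus $\bar F(n)\sim1/(4\log_2n)$, and Karamata's Tauberian theorem gives $u(n)\sim4\log_2n$. By (B.7),

$$\sum_{k:\,2^k\ge n}\Pr\nolimits_\nu(E_{n,k})\to1.\tag{B.9}$$

Condition on one of these disjoint events. Given the preceding steps, each of the last $\lfloor n/2\rfloor$ steps has probability at least $1/6$ of reaching a cell not seen since time $\lceil n/2\rceil$. Comparison with a binomial variable shows that $V_n\ge n/20$ with probability tending to one. ∎

**Proof of Theorem 4.1.** (i) Let $W_n$ be the union of the cells contained in $[-\mathcal T_n,\mathcal T_n]$. With probability tending to one, $\hat p_n$ is positive at all their midpoints. For small $h$ this requires all of them to have been visited. Theorem 3.2(iii) and Assumption 2 give $\mathcal T_n\le C(\pi(W_n)+1)=o(w(n))$.

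(ii) The quantity $N(n)h\hat p_n(x)$ is the first diagonal entry of $\Sigma_n(x)$. The result follows from Lemma B.3 and $\mathsf EN(n)\le u(n)$. ∎

**Proof of Theorem 4.2.** On $\Omega_n$, Lemma B.3 and (B.1) give, for all $x\in D_n$,

$$\max_t|\omega_t(x)|\le\frac C{k_nh},\qquad\sum_t\omega_t(x)^2\le\frac C{k_nh}.\tag{B.10}$$

The bias is at most $(2h)^\alpha$ by Lemma B.2(i). It remains to bound $\sum_t\omega_t(x)e_t$.

(i) Let $\ell_n=(k_nh/\log n)^{1/2}$. Since $p_0>1/\varepsilon_0$, there is $\zeta>1/(2p_0)$ such that $\ell_n\ge n^\zeta$ for large $n$. By the Borel–Cantelli lemma, $|e_t|\le t^\zeta$ eventually. Almost surely, for large $n$, all the errors with $t\le n$ therefore equal $\bar e_t=e_tI\{|e_t|\le\ell_n\}$.

As $p_0>1$, we have $|\mathsf E\bar e_t|\le C\ell_n^{1-2p_0}\le Cn^{-1/2}$. By (B.10) and the Cauchy–Schwarz inequality, these means contribute at most $C(k_nh)^{-1/2}$.

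Condition on the chain, on the event $\Omega_n$. For $x\in D_n$ and $\eta\ge1$, Bernstein's inequality and (B.10) give

$$\Pr\Big\{\Big|\sum_t\omega_t(x)(\bar e_t-\mathsf E\bar e_t)\Big|>\eta\sqrt{\frac{\log n}{k_nh}}\ \Big|\ \{X_t\}\Big\}\le2n^{-c\eta}.\tag{B.11}$$

The functions $K\phi$ and $K\phi\phi'$ are bounded and Lipschitz, and $\|\Sigma_n(x)^{-1}\|\le1$ on $D_n$ for large $n$. Hence $|\omega_t(x)-\omega_t(x')|\le Cn|x-x'|/h$ on $D_n$. The sum in (B.11) consequently has Lipschitz constant $O(n^4)$ there.

The set $D_n$ consists of at most $n+1$ cells, so it contains an $n^{-5}$-net with $O(n^6)$ points. Apply (B.11) on this net with large $\eta$. The Borel–Cantelli lemma and Lemma B.3 complete the proof.

(ii) Theorem 3.2(ii) holds for every sequence tending to zero, so $1/H_{n+1}(X_{n+1})=O_P(1)$. Removing the last observation lowers the count of its cell by one. Given $\delta>0$, we can therefore choose a constant $\epsilon_n=\epsilon$ such that $\Pr(X_{n+1}\in D_n)\ge1-\delta$ for large $n$. On this event and $\Omega_n$, (B.10) bounds the conditional variance of $\sum_t\omega_t(X_{n+1})e_t$, given the chain, by $C/(\epsilon u(n)h)$. Apply Chebyshev's inequality. ∎

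**Proof of Theorem 4.3.** Note that $\theta-\gamma$ has the same sign as $\beta-\beta_*$.

(i) The bandwidth $\hat h$ is at most one and depends only on the chain. By Lemma B.2 and (B.1), the conditional expected loss given the chain is at most

$$C\Big(\hat h^{2\alpha}+\frac{R_n}{(n+1)\hat h}\Big)=2C\Big(\frac{R_n}{n+1}\Big)^\gamma.$$

The observations up to time $\tau$ add at most $\min(\tau+1,n+1)$ to $R_n$. Since $\gamma<1$, their contribution to the risk bound is at most

$$C\,\mathsf E\min\Big\{1,\frac{\tau+1}{n+1}\Big\}^\gamma\le Cn^{-\beta\gamma}\,\mathsf E(\tau+1)^{\beta\gamma}=O(\psi_n).$$

We may therefore take $X_0\sim\nu$. Assumption 2 gives $R_n\le CV_n$, and also $R_n\le2n$. By (3.2),

$$\mathsf E_\nu(R_n/n)^\gamma\le Cn^{-\beta\gamma}\Big(1+\int_1^{2n^\beta}z^{\gamma-\theta-1}\,dz\Big)=O(\psi_n).$$

(ii) We use Assouad's hypercube method (Tsybakov, 2009, Chapter 2), with a different resolution in each group. Divide each cell of $G_k$ into intervals $I$ of length

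$$h_k=1/\lceil(n2^{-k})^{1/(2\alpha+1)}\rceil.$$

Then $n2^{-k}h_k^{2\alpha+1}\le1$ and $h_k^{2\alpha}\asymp\min(1,2^k/n)^\gamma$.

Take a smooth nonzero function $g$, supported in $(0,1)$, with $2g\in\mathcal H_\alpha$. Put $g_I(x)=h_k^\alpha g((x-\inf I)/h_k)$. The supports are disjoint, so every sum $\sum_I\pm g_I$ belongs to $\mathcal H_\alpha$. Give the signs independent symmetric priors.

Let $\Delta_I=\sum_{t=0}^ng_I(X_t)^2$. Given the chain, the information about the sign of $g_I$ is that of one observation from $N(\pm\sqrt{\Delta_I},1)$. The interval $I$ contributes $\Delta_I\varphi(\Delta_I)$ to the Bayes sum of squared errors, where $\varphi$ is the expected posterior variance of the sign. This function is continuous and positive. For any fixed $C_0$, there is thus $c>0$ such that

$$\inf_{\hat m}\mathcal R_n(\hat m)\ge\frac cn\sum_I\mathsf E_\nu\big[\Delta_I1_{\{\Delta_I\le C_0\}}\big].\tag{B.12}$$

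Let $I\subset G_k$, and condition on $\mathcal G$, on the event $E_{n,k}$. At least $n/2$ observations lie in $G_k$, and each is uniform there. Hence

$$\mathsf E_\nu(\Delta_I\mid\mathcal G)\ge cn2^{-k}h_k^{2\alpha+1}.$$

Given also that $X_t\in I$, the probability of being in the same cell $i$ steps later is at most $2^{-k}+(2/3)^i$. The position within the cell is then freshly uniform. Expanding the square gives

$$\mathsf E_\nu(\Delta_I^2\mid\mathcal G)\le C\big[h_k^{2\alpha}+h_k^{2\alpha+1}(n2^{-k}+1)\big]\mathsf E_\nu(\Delta_I\mid\mathcal G)\le C_1\mathsf E_\nu(\Delta_I\mid\mathcal G).$$

Take $C_0=2C_1$. Since $\Delta1_{\{\Delta\le C_0\}}\ge\Delta-\Delta^2/C_0$, truncation retains at least half of the conditional mean. There are $2^k/h_k$ intervals in $G_k$, so (B.12) yields, for either chain,

$$\inf_{\hat m}\mathcal R_n(\hat m)\ge c\sum_k\Pr\nolimits_\nu(E_{n,k})\min(1,2^k/n)^\gamma.\tag{B.13}$$

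For the second chain, (B.9) shows that the right side is bounded away from zero. For the first, (B.8) bounds it below by

$$c\,n^{\beta-\gamma}\sum_{k:\ n^{1-\beta}\le2^k\le n}2^{k(\gamma-\theta)}.$$

If $\theta>\gamma$, the smallest $k$ contributes order $n^{-\beta\gamma}$. If $\theta=\gamma$, there are order $\log n$ terms of that size. If $\theta<\gamma$, the largest $k$ contributes order $n^{\beta-\theta}=n^{-\beta^2/(1-\beta)}$. The lower bound is therefore of order $\psi_n$, and part (i) gives the matching upper bound. ∎
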